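# LOG-SOBOLEV PRIORS DETERMINE MINIMAX RISKS FOR THE MEAN OF A GAUSSIAN PROCESS, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

A Gaussian process of known covariance has its mean in an arbitrary bounded subset of the reproducing kernel Hilbert space. Call a prior $n$-concentrated if, under it, the sieve estimator based on $n$ paths satisfies a logarithmic Sobolev inequality with twice the constant of the noise alone. It is shown that for every finitely supported prior, some statistic of $O(n\log^2 n)$ paths leaves a posterior which is, on average, polynomially close to an $n$-concentrated prior. Consequently, for any functional with totally bounded range in a Hilbert space, the minimax quadratic risk equals the largest variance of the functional under a concentrated prior. This holds up to a factor 2, a factor $O(\log^2 n)$ in sample size and a polynomially small remainder. Corresponding results are given for composite tests, metric losses and confidence sets. The class need not be convex, nor the functional linear.

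*Key words and phrases.* Gaussian process, least favorable prior, logarithmic Sobolev inequality, minimax risk, nonlinear functional, reverse hypercontractivity, sieve.

## 1. Introduction.

Beder (1987), following Grenander (1981), estimated the mean $m$ of a Gaussian process by maximizing the likelihood over finite-dimensional subspaces of the reproducing kernel Hilbert space $\mathscr H$. He proved consistency for an arbitrary time set and covariance, provided $m$ lies in a known separable subspace. He closed by raising three matters: a pretest that would locate the mean in a manageable submodel, rates of convergence, and confidence sets.

To discuss rates one fixes a class $\Theta\subset\mathscr H$ and a quantity $F(m)$ to be estimated. There are general theories when $F(m)=m$, and when $\Theta$ is convex and $F$ is a real linear functional. Elsewhere rates are usually found one problem at a time, by devising a prior and a matching estimator.

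We will show that a single family of priors always suffices. It is defined by a logarithmic Sobolev inequality, and does not depend on $F$ or on the loss. Suppose that $\Theta$ has diameter $D$, and that $F(\Theta)$ is a totally bounded subset of a Hilbert space, with diameter $\Delta$. Let $r_n$ be the minimax quadratic risk for $n$ paths, and let $v_n$ be the supremum of the variance of $F$ over $n$-concentrated priors on $\Theta$. Then, for $0<\varepsilon\le1$,

$$\tfrac12 v_{3n}\le r_n,\qquad r_N\le v_n+\varepsilon\Delta^2,\qquad N=O\big(n\log^2(2+nD^2/\varepsilon^2)\big). \tag{1.1}$$

In particular, $r_n$ and $v_n$ have the same polynomial rate of decay.

The first inequality is easy: under a $3n$-concentrated prior, *every* function of the mean keeps half its variance after $n$ paths are seen. The second is our main concern. It says that if one question about the mean is hard, then it remains undecided under some prior for which all questions are hard. We deduce it from a pretest theorem (Theorem 4.1), which uses the data to reduce any prior to a concentrated one.

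**An example.** For the Wiener process on $[0,1]$, $\mathscr H$ consists of the functions with $m(0)=0$ and $\|m\|^2=\int m'(t)^2dt<\infty$. The class $\Theta$ could be an ellipsoid, or a bounded set of broken lines with a given number of knots. The target could be $m(1)$, the maximum of $m$, its energy or its total variation. All of these are covered by (1.1).

For $F(m)=m$, rates are governed by local entropy [Le Cam (1973), Birgé (1983)], and Neykov (2023) gave a characterization for every convex class. For real linear functionals on convex classes they are governed by a modulus of continuity [Donoho (1994); see also Polyanskiy and Wu (2019)]. These results are sharp up to constants, and so are more precise than (1.1) where they apply. Juditsky and Nemirovski (2020) treat linear maps and general norms, proving near-optimality under structural conditions. Nonlinear functionals have required special constructions such as moment matching [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)]. For a simple null hypothesis against a general alternative, see Abdalla, Paouris and Vershynin (2026) and the preprint arXiv:2612.47594, which uses a Gaussian reverse Hölder inequality. We know of no earlier result like (1.1) for arbitrary classes and functionals.

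Strong data processing inequalities are an established source of lower bounds [e.g., Xu and Raginsky (2017)]. Our point is that in the Gaussian model such bounds are complete, up to logarithms. The closest relatives of the pretest theorem are the decompositions of Austin (2018), into concentrated measures, and of Eldan (2020), into measures of small average covariance; see also El Alaoui and Montanari (2022). Here the pieces satisfy a dimension-free inequality with no additive defect, and are selected by a statistic of the data.

**Notation and definitions.** The process $\{X_t,\ t\in T\}$ has known covariance $R$, and $T$ is any set. The space $\mathscr H$ need not be separable. For $m\in\mathscr H$, $P_m$ denotes the law of a sample of independent paths with mean $m$. For each sample size these laws are mutually equivalent.

A *prior* is a finitely supported probability measure on $\Theta\subset\mathscr H$. Given a prior, fix a finite-dimensional subspace $\mathscr S\subset\mathscr H$ containing its support. Let $\gamma_{x,s}$ be the normal law on $\mathscr S$ with mean $x$ and covariance $s$ times the identity. For $m\in\mathscr S$, the maximum likelihood estimator over $\mathscr S$ based on $n$ paths is sufficient and has law $\gamma_{m,1/n}$ [Beder (1987), Lemma 2.3, Corollary 2.3 and Theorem 3.1]. We call it the *sieve estimator*. Put

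$$\pi^s=\sum_m\pi(m)\gamma_{m,s},$$

so that $\pi^{1/n}$ is its marginal law under $\pi$.

We write $K(\cdot\|\cdot)$ for relative entropy, $I$ for mutual information, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Pinsker's inequality reads $\mathrm{TV}^2\le K/2$. For a Hilbert-valued variable, $\operatorname{Var}F=E\|F-EF\|^2$. Finally, $Y_s$ denotes $m+\sqrt s\,\xi$, where $\xi$ is standard normal on $\mathscr S$ and independent of all other variables in use. We will need the standard bound

$$I(m;Y_s)\le\min\{\log|\Theta|,\ \operatorname{Var}(m)/(2s)\}. \tag{1.2}$$

## 2. Concentration and its consequences.

A probability measure $\mu$ on $\mathscr S$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(c)$ if

$$\int f^2\log f^2\,d\mu\le 2c\int\|\nabla f\|^2d\mu$$

for every bounded smooth $f$ with $\int f^2d\mu=1$. We use the following standard facts [see Bakry, Gentil and Ledoux (2014)].

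(a) A density $e^{-\psi}$ with $\nabla^2\psi\ge c^{-1}\mathrm{Id}$ satisfies $\mathrm{LSI}(c)$. In particular, $\gamma_{x,s}$ satisfies $\mathrm{LSI}(s)$.

(b) $\mathrm{LSI}(c)$ passes to products and marginals, and constants add under convolution.

(c) If the law of $Z$ satisfies $\mathrm{LSI}(c)$, then $Ee^{\langle h,Z-EZ\rangle}\le e^{c\|h\|^2/2}$.

**DEFINITION 2.1.** A prior $\pi$ is *$n$-concentrated* if $\pi^{1/n}$ satisfies $\mathrm{LSI}(2/n)$. The set of such priors on $\Theta$ is denoted by $\mathscr C_n$.

By (b), the definition does not depend on $\mathscr S$, and $\mathscr C_n$ decreases as $n$ increases. Point masses belong to every $\mathscr C_n$.

**CONSEQUENCE 1: LINEAR FUNCTIONALS.** Apply (c) to $\pi^{1/n}$ and divide out the Gaussian factor. If $\pi\in\mathscr C_n$ has mean $\bar m$, we obtain

$$\int e^{\langle h,m-\bar m\rangle}d\pi(m)\le e^{\|h\|^2/(2n)},\qquad h\in\mathscr H. \tag{2.1}$$

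**CONSEQUENCE 2: LOSS OF INFORMATION.** The next argument is the usual one along the heat flow; compare Klartag and Ordentlich (2024).

**LEMMA 2.1.** *Let $\pi\in\mathscr C_{3n}$. Then*

$$K(\nu^{1/n}\|\pi^{1/n})\le\tfrac12K(\nu\|\pi)\qquad\text{for all }\nu\ll\pi. \tag{2.2}$$

*If $m$ has law $\pi$, then every Hilbert-valued function $F$ satisfies*

$$E\big\|F(m)-E[F(m)\mid Y_{1/n}]\big\|^2\ge\tfrac12\operatorname{Var}_\pi F. \tag{2.3}$$

**PROOF.** Put $s=1/(3n)$, $f_t^2=d\nu^{s+t}/d\pi^{s+t}$ and $k(t)=K(\nu^{s+t}\|\pi^{s+t})$. The function $f_t$ is bounded and smooth, and $\pi^{s+t}$ satisfies $\mathrm{LSI}(2s+t)$. By de Bruijn's identity,

$$k'(t)=-2\int\|\nabla f_t\|^2d\pi^{s+t}\le-\frac{k(t)}{2s+t}.$$

Hence $k(2s)\le k(0)/2\le K(\nu\|\pi)/2$, which is (2.2).

For real $F$ with mean zero, apply (2.2) to $\nu=(1+uF)\pi$. The density of $\nu^{1/n}$ with respect to $\pi^{1/n}$ is $1+uE[F\mid Y_{1/n}]$. Comparing terms of order $u^2$ gives

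$$\operatorname{Var}E[F\mid Y_{1/n}]\le\tfrac12\operatorname{Var}F,$$

which is equivalent to (2.3). For Hilbert-valued $F$, sum over coordinates. □

**CONSEQUENCE 3: AN INEQUALITY FOR POLYNOMIALS.** Property (2.3) can be expressed through the moments of $\pi$, with no reference to observations.

**LEMMA 2.2.** *A prior $\pi$ satisfies* (2.3) *for all $F$ if and only if every polynomial $h$ on $\mathscr S$ satisfies*

$$\operatorname{Var}_\pi h\le\sum_{k\ge1}\frac1{k!\,n^k}\int\|\nabla^kh\|^2d\pi, \tag{2.4}$$

*where the norms are Hilbert–Schmidt norms.*

**PROOF.** The map $\phi\mapsto h$, $h(x)=\int\phi\,d\gamma_{x,1/n}$, is a bijection on polynomials. By the Hermite expansion, the right side of (2.4) is $E\operatorname{Var}(\phi(Y_{1/n})\mid m)$. Thus (2.4) says that

$$\operatorname{Var}E[\phi(Y_{1/n})\mid m]\le\tfrac12\operatorname{Var}\phi(Y_{1/n}).$$

Polynomials are dense in $L^2(\pi^{1/n})$, since this measure has exponential moments. So (2.4) holds for all $h$ exactly when conditional expectation, from centered functions of $Y_{1/n}$ to centered functions of $m$, has norm at most $2^{-1/2}$. Property (2.3) is the same statement about its adjoint. □

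**EXAMPLE** (*continued*). Let $\{g_k\}$ be an orthonormal basis of $\mathscr H$, and let $\pi$ be uniform on the points $\sum_{k\le d}\pm ag_k$, with $a^2=1/(2n)$. Each coordinate of $\pi^{1/n}$ has a density $e^{-\psi}$ with $\psi''\ge n-n^2a^2=n/2$. Hence $\pi$ is $n$-concentrated for every $d$. These are the familiar two-point and hypercube priors.

The mixture $\frac12\delta_0+\frac12\pi$ still satisfies (2.1). For large $d$, however, its two components are easily distinguished by $\|Y_{1/n}\|$. Thus (2.1) alone does not make a prior difficult.

## 3. An entropy inequality and a criterion for concentration.

We need the following case of Borell's (1982) reverse hypercontractive inequality. If $\xi,\xi'$ are independent standard normal vectors, $0<q<1$, and $f$ is bounded and measurable, then

$$\frac1q\log Ee^{qf(\xi)}\le E\log E\big[e^{f(\sqrt{1-q}\,\xi+\sqrt q\,\xi')}\mid\xi\big]. \tag{3.1}$$

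Its use together with the variational formula for entropy follows Liu, van Handel and Verdú (2020).

**LEMMA 3.1.** *Let $0<s<s'$, and let $\nu$ be a prior. Let $Q$ be a law for a pair $(m,Z)$, with $m$-marginal $\mu\ll\nu$, $Z$-marginal $Q_Z$ and conditional laws $Q_m$ on $\mathscr S$. Then*

$$K(Q_Z\|\nu^{s'})\le K(\mu^s\|\nu^s)+\frac{s'}{s'-s}\sum_m\mu(m)K(Q_m\|\gamma_{m,s'}). \tag{3.2}$$

**PROOF.** Put $q=(s'-s)/s'$. For bounded measurable $f$, let $h(y)=\log\int e^fd\gamma_{y,s'-s}$. The variational formula for relative entropy and (3.1) give

$$\int f\,dQ_m-\frac1qK(Q_m\|\gamma_{m,s'})\le\frac1q\log\int e^{qf}d\gamma_{m,s'}\le\int h\,d\gamma_{m,s}.$$

Average this over $\mu$. The right side becomes

$$\int h\,d\mu^s\le K(\mu^s\|\nu^s)+\log\int e^hd\nu^s=K(\mu^s\|\nu^s)+\log\int e^fd\nu^{s'}.$$

Thus $\int f\,dQ_Z-\log\int e^fd\nu^{s'}$ is at most the right side of (3.2). Take the supremum over $f$. □

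A first application is a converse to (2.2).

**COROLLARY 3.1.** *Suppose that $K(\mu^s\|\nu^s)\le\frac12K(\mu\|\nu)$ for all $\mu\ll\nu$. Then $\nu^{3s}$ satisfies $\mathrm{LSI}(6s)$.*

**PROOF.** Let $f$ be bounded and smooth with $\int f^2d\nu^{3s}=1$, and put

$$Q(m,dz)=\nu(m)f(z)^2\gamma_{m,3s}(dz).$$

In the notation of Lemma 3.1, let

$$A=K(Q_Z\|\nu^{3s})=\int f^2\log f^2d\nu^{3s},\qquad B=\sum_m\mu(m)K(Q_m\|\gamma_{m,3s}).$$

The number $A$ is also the relative entropy of $Q$ with respect to $\nu(m)\gamma_{m,3s}(dz)$. By the chain rule, $A=K(\mu\|\nu)+B$. Now (3.2) gives $A\le\frac12(A-B)+\frac32B$, that is, $A\le2B$. Applying $\mathrm{LSI}(3s)$ to each $\gamma_{m,3s}$ gives $B\le6s\int\|\nabla f\|^2d\nu^{3s}$. □

## 4. The pretest.

We will measure how far a prior is from being concentrated, and then show that the data can repeatedly halve this quantity.

Let $m$ have law $\nu$. A *label* is a finite-valued random variable $V$ defined jointly with $m$. We write $\nu_V$ for the conditional law of $m$ given $V$. For $\eta>0$, define the *gain* of a label and the *gap* of the prior by

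$$G_{s,\eta}(V)=I(V;Y_s)-\eta I(V;m),\qquad\Gamma_{s,\eta}(\nu)=\sup_VG_{s,\eta}(V).$$

Recall that the noise in $Y_s$ is independent of $(m,V)$. The gap is nonnegative, is at most $I(m;Y_s)$, and is nonincreasing in $s$. The next lemma is a form of the convex envelope description of data processing constants due to Anantharam, Gohari, Kamath and Nair (2013).

**LEMMA 4.1.** (i) *The supremum defining $\Gamma_{s,\eta}(\nu)$ is attained.*

(ii) *For every label $V$,* $\ E\,\Gamma_{s,\eta}(\nu_V)\le\Gamma_{s,\eta}(\nu)-G_{s,\eta}(V)$.

(iii) *If $\Gamma_{s,\eta}(\nu)=0$, then $K(\mu^s\|\nu^s)\le\eta K(\mu\|\nu)$ for all $\mu\ll\nu$.*

**PROOF.** On the simplex of priors carried by the support of $\nu$, let $\varphi$ be $I(m;Y_s)$ minus $\eta$ times the Shannon entropy of $m$. This function is continuous, and

$$G_{s,\eta}(V)=\varphi(\nu)-E\varphi(\nu_V).$$

Every finite convex decomposition of $\nu$ comes from a label. Hence $\Gamma_{s,\eta}=\varphi-\check\varphi$, where $\check\varphi$ is the lower convex envelope of $\varphi$. The convex hull of the graph of $\varphi$ is compact, which proves (i). Part (ii) is Jensen's inequality $E\check\varphi(\nu_V)\ge\check\varphi(\nu)$.

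For (iii), write $\nu=p\mu+(1-p)\mu_p$ with $p>0$ small. The corresponding binary label has gain at most zero, so

$$pK(\mu^s\|\nu^s)\le\eta\{pK(\mu\|\nu)+(1-p)K(\mu_p\|\nu)\}.$$

Since $K(\mu_p\|\nu)=O(p^2)$, we may divide by $p$ and let $p\to0$. □

**LEMMA 4.2.** *Let $s=1/(3n)$. For every prior $\nu$ there is $\tilde\nu\in\mathscr C_n$ with $\tilde\nu\ll\nu$ and*

$$\mathrm{TV}(\tilde\nu,\nu)^2\le2\,\Gamma_{s,1/4}(\nu).$$

**PROOF.** Let $W$ attain $\Gamma_{s,1/2}(\nu)$. By Lemma 4.1(ii), $\Gamma_{s,1/2}(\nu_w)=0$ for every value $w$ of positive probability. Lemma 4.1(iii) and Corollary 3.1 then show that $\nu_w\in\mathscr C_n$. Since $G_{s,1/2}(W)\ge0$,

$$\tfrac14I(W;m)\le G_{s,1/4}(W)\le\Gamma_{s,1/4}(\nu).$$

But $I(W;m)=EK(\nu_W\|\nu)$, so some $w$ has $K(\nu_w\|\nu)\le4\Gamma_{s,1/4}(\nu)$. Apply Pinsker's inequality. □

An optimal label removes the whole gap, but it need not be observable, and it may disclose the very quantity we want to estimate. The key step is to replace it by a draw from its own posterior distribution. The draw need not be close to the original label. Nevertheless, at a slightly lower noise level, its gain is at least as large.

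**LEMMA 4.3.** *Let $0<s<s'$, and let $k$ be an integer with $\eta k\ge s'/(s'-s)$. Let $V$ be a label, and let $Z=(Z_1,\dots,Z_k)$ consist, given $(m,V)$, of independent vectors with law $\gamma_{m,s'}$. Using independent randomization, draw $V'$ from the conditional law of $V$ given $Z$. Then*

$$G_{s,\eta}(V')\ge G_{s',\eta}(V).$$

**PROOF.** The pairs $(V',Z)$ and $(V,Z)$ have the same law. Both $m\to Z\to V'$ and $V\to m\to Z$ are Markov chains. Therefore

$$I(V';m)+I(V';Z\mid m)=I(V';Z)=I(V;Z)\le I(V;m). \tag{4.1}$$

The $Z_i$ are independent given $m$, and $V'$ depends on them symmetrically. Hence

$$k\,I(V';Z_1\mid m)\le I(V';Z\mid m). \tag{4.2}$$

This division of information among observations is also used in generalization bounds [Bu, Zou and Veeravalli (2020)].

Apply Lemma 3.1 to the law of $(m,Z_1)$ given $V'=v$, and average over $v$. Together with (4.2), this gives

$$
\begin{aligned}
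I(V;Y_{s'})=I(V';Z_1)&\le I(V';Y_s)+\frac{s'}{s'-s}I(V';Z_1\mid m)\\
&\le I(V';Y_s)+\eta I(V';Z\mid m).
\end{aligned}
$$

By (4.1), the last term is at most $\eta I(V;m)-\eta I(V';m)$. □

We now fix the sample size. Let $D$ be the diameter of $\Theta$ and $d$ the dimension of its linear span. **From here on, at least one of $D$ and $d$ is assumed finite.** For a positive integer $n$ and $0<\varepsilon\le1$, put

$$\kappa=\min\{3nD^2,\ 2d,\ \log|\Theta|\},\qquad J=\big\lceil\log_2(2+2\kappa/\varepsilon^2)\big\rceil,\qquad N=54J^2n. \tag{4.3}$$

**THEOREM 4.1.** *For every prior $\pi$ on $\Theta$ there are a finite-valued randomized statistic $U$ of $N$ paths, and priors $\tilde\pi_u\in\mathscr C_n$ indexed by its values, such that*

$$E\,\mathrm{TV}(\pi_U,\tilde\pi_U)\le\varepsilon.$$

*Here $m$ has law $\pi$, and $\pi_U$ is its posterior law given $U$.*

**PROOF.** Put

$$s_j=\frac{1+j/J}{6n},\qquad\Gamma_j=\Gamma_{s_j,1/4},\qquad j=0,\dots,J.$$

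An observation with law $\gamma_{m,s_j}$ is obtained from $6n$ paths by adding independent normal noise to the sieve estimator. We construct statistics $U_0,\dots,U_J$ with

$$E\,\Gamma_j(\pi_{U_j})\le2^{-j}\kappa. \tag{4.4}$$

If $\kappa$ equals $3nD^2$ or $\log|\Theta|$, take $U_0$ constant and use (1.2). Otherwise $\kappa=2d$. Take $\mathscr S$ to be the span of $\Theta$, and let $U_0$ be the point of the support of $\pi$ nearest to an observation with law $\gamma_{m,s_0}$. Then $E\|U_0-m\|^2\le4ds_0$. Applying (1.2) conditionally on $U_0$ gives (4.4) for $j=0$.

Suppose that $U_j$ has been constructed, with $j<J$. Set aside $48Jn$ new paths and form from them $k=8J$ independent observations with law $\gamma_{m,s_{j+1}}$. Given $m$, these are independent of $U_j$. Moreover,

$$\frac{s_{j+1}}{s_{j+1}-s_j}=J+j+1\le\frac k4,$$

so Lemma 4.3 applies with $\eta=1/4$. Condition on $U_j=u$ and write $\nu=\pi_u$. There are two cases.

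If $\Gamma_{j+1}(\nu)\le\frac12\Gamma_j(\nu)$, let $V'$ be constant.

Otherwise choose a label $V$ attaining $\Gamma_{j+1}(\nu)$, and let $V'$ be the draw in Lemma 4.3. It is computed from $u$, the new observations and independent randomization. By monotonicity of the gap, Lemma 4.1(ii) and Lemma 4.3,

$$E\,\Gamma_{j+1}(\nu_{V'})\le E\,\Gamma_j(\nu_{V'})\le\Gamma_j(\nu)-\Gamma_{j+1}(\nu)\le\tfrac12\Gamma_j(\nu).$$

In either case the gap is halved on average. Thus $U_{j+1}=(U_j,V')$ satisfies (4.4).

Let $U=U_J$. It uses at most $6n+48J^2n\le N$ paths. Since $s_J=1/(3n)$, Lemma 4.2 supplies priors $\tilde\pi_u\in\mathscr C_n$ with

$$E\,\mathrm{TV}(\pi_U,\tilde\pi_U)^2\le2\cdot2^{-J}\kappa\le\varepsilon^2.\qquad\square$$

**REMARK 4.1.** The theorem concerns the posterior given $U$, and not the posterior given all $N$ paths. Discarding the rest of the data is part of the construction.

## 5. Minimax risks and confidence sets.

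Let $A$ be a compact metric space of actions, and let $\ell:\Theta\times A\to[0,1]$ be continuous in its second argument. Decision rules may be randomized. Since the model is dominated, the Wald–Le Cam minimax theorem applies [see Strasser (1985)]: a minimax rule exists, and its maximum risk equals the supremum of the Bayes risks of finitely supported priors.

**THEOREM 5.1.** *With $N$ as in* (4.3), *there is a rule $\hat a$ based on $N$ paths such that*

$$\sup_{m\in\Theta}E_m\ell(m,\hat a)\le\sup_{\pi\in\mathscr C_n}\ \min_{a\in A}\int\ell(m,a)\,d\pi(m)+\varepsilon. \tag{5.1}$$

**PROOF.** Given any prior, compute the statistic $U$ of Theorem 4.1 and take the best action for $\tilde\pi_U$. Replacing $\tilde\pi_U$ by the true posterior $\pi_U$ changes the expected loss by at most $\mathrm{TV}(\pi_U,\tilde\pi_U)$. So every Bayes risk is bounded by the right side of (5.1). Apply the minimax theorem. □

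The right side of (5.1) involves no estimator: the action is chosen from knowledge of the prior alone. We now match it with lower bounds.

Let $F$ map $\Theta$ into a Hilbert space, and put

$$r_n=\inf_{\hat F}\sup_{m\in\Theta}E_m\|\hat F-F(m)\|^2,\qquad v_n=\sup_{\pi\in\mathscr C_n}\operatorname{Var}_\pi F,$$

where $\hat F$ ranges over estimators based on $n$ paths. Our main result is the following.

**THEOREM 5.2.** *Let $\Theta\subset\mathscr H$ be bounded or finite-dimensional, and let $F(\Theta)$ be totally bounded, with diameter $\Delta$. Then, with $N$ as in* (4.3),

$$\tfrac12v_{3n}\le r_n\qquad\text{and}\qquad r_N\le v_n+\varepsilon\Delta^2.$$

**PROOF.** By sufficiency, the left side of (2.3) is the Bayes risk of $\pi$ for $n$ paths. This gives the first inequality. For the second we may assume $\Delta>0$. Apply Theorem 5.1 with $A$ the closed convex hull of $F(\Theta)$, which is compact, and $\ell(m,a)=\|a-F(m)\|^2/\Delta^2$. □

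**COROLLARY 5.1.** *Let $\Theta$ be bounded, let $F(\Theta)$ be totally bounded, and let $\alpha>0$. Then $r_n=O(n^{-\beta})$ for all $\beta<\alpha$ if and only if $v_n=O(n^{-\beta})$ for all $\beta<\alpha$.*

**PROOF.** Both sequences are nonincreasing. Take $\varepsilon=n^{-\alpha}$, so that $N=O(n\log^2n)$. □

**REMARK 5.1.** Let $v_n^*$ be the supremum of $\operatorname{Var}_\pi F$ over priors satisfying the polynomial inequalities (2.4). Lemmas 2.1 and 2.2 give $v_{3n}\le v_n^*\le2r_n$. The characterization can therefore be stated entirely in terms of the moments of measures on $\Theta$.

For tests, we obtain a finite-sample dichotomy between two arbitrary families of means.

**COROLLARY 5.2.** *Let $\Theta$, bounded or finite-dimensional, be the disjoint union of $\Theta_0$ and $\Theta_1$. Let $e_n$ be the minimax probability of error in deciding between them from $n$ paths, and put*

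$$p_n=\sup_{\pi\in\mathscr C_n}\min\{\pi(\Theta_0),\pi(\Theta_1)\}.$$

*Then $p_{3n}/4\le e_n$ and $e_N\le p_n+\varepsilon$.*

**PROOF.** The upper bound is Theorem 5.1 with two actions. A test estimates the indicator of $\Theta_1$, and its error probability is its quadratic risk. Now use (2.3) and the inequality $p(1-p)\ge\frac12\min\{p,1-p\}$. □

An arbitrary metric loss costs one further logarithm.

**THEOREM 5.3.** *Let $\Theta$ be bounded or finite-dimensional, and let $F$ map $\Theta$ into a compact metric space $(A,\rho)$ of diameter at most 1. Let $b_n$ be the minimax risk for the loss $\rho(a,F(m))$, and put*

$$w_n=\sup_{\pi\in\mathscr C_n}\iint\rho(F(m),F(m'))\,d\pi(m)\,d\pi(m').$$

*Then, with $J$ and $N$ as in* (4.3),

$$w_{3n}\le2Jb_n+\varepsilon\qquad\text{and}\qquad b_N\le w_n+\varepsilon.$$

**PROOF.** The second inequality follows from Theorem 5.1.

For the first, fix $\pi\in\mathscr C_{3n}$ and form a stationary Markov chain as follows. Draw $m_0$ from $\pi$. Given $m_j$, make an observation with law $\gamma_{m_j,1/n}$, and draw $m_{j+1}$ from the posterior determined by $\pi$ and this observation alone.

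Given that observation, $m_j$ and $m_{j+1}$ have the same law. Comparing both with the Bayes action gives

$$E\rho(F(m_j),F(m_{j+1}))\le2b_n,$$

and hence $E\rho(F(m_0),F(m_J))\le2Jb_n$.

By (2.1), $\operatorname{Var}(m_0)\le d/(3n)$, and also $\operatorname{Var}(m_0)\le D^2$. Thus (1.2) gives $I(m_0;m_1)\le\kappa$. Applying (2.2) to the law of $m_j$ given $m_0$, followed by data processing, shows that

$$I(m_0;m_{j+1})\le\tfrac12I(m_0;m_j).$$

Therefore $I(m_0;m_J)\le2^{1-J}\kappa\le\varepsilon^2$. By Pinsker's inequality, the law of $(m_0,m_J)$ is within $\varepsilon$ of $\pi\otimes\pi$ in total variation. □

We turn to confidence sets. Theorem 5.1 allows the shape of the set to depend in any prescribed way on its own center.

**COROLLARY 5.3.** *Let $\Theta$ be totally bounded, and let $A$ be a finite $\delta$-net of its convex hull. For each $z\in A$, prescribe countably many unit vectors $h_i(z)\in\mathscr H$ and numbers $c_i(z)>0$ with $\sum_ie^{-nc_i(z)^2/2}\le\alpha$. Put*

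$$C(z)=\{m:\ \langle h_i(z),m-z\rangle\le c_i(z)+\delta\ \text{ for all }i\}.$$

*Then there is a randomized estimator $\tilde m\in A$, based on $N$ paths, such that*

$$P_m\big(m\in C(\tilde m)\big)\ge1-\alpha-\varepsilon\qquad\text{for every }m\in\Theta.$$

**PROOF.** Given $\pi\in\mathscr C_n$, choose $z\in A$ within $\delta$ of its mean. By (2.1), Chernoff's bound and a union bound, $\pi(C(z))\ge1-\alpha$. Apply Theorem 5.1 with $\ell(m,z)$ the indicator that $m\notin C(z)$. □

**EXAMPLE** (*continued*). Let $\Theta$ be totally bounded, and let $t(z)\in(0,1]$ be any rule for choosing a time after looking at a curve $z$. The rule need not be continuous. Take the two vectors $\pm R(t(z),\cdot)/\sqrt{t(z)}$. We obtain an estimator $\tilde m$ such that, with $\tau=t(\tilde m)$,

$$|\tilde m(\tau)-m(\tau)|\le\sqrt\tau\,\Big(\sqrt{2n^{-1}\log(2/\alpha)}+\delta\Big)$$

with probability at least $1-\alpha-\varepsilon$, for every $m\in\Theta$. The same curve selects the time and centers the interval.

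**REMARK 5.2.** We have assumed compactness of the action space, but not separability of $\Theta$. For estimation of $m$ itself in norm, Beder's separability assumption cannot be dropped. Indeed, let $\hat m_n$ be $\mathscr H$-valued estimators whose values at each $t$ are measurable, and let $\{g_\lambda\}$ be an orthonormal basis. For fixed $n$ and $k$, only finitely many $\lambda$ can satisfy

$$P_0\big(|\langle\hat m_n,g_\lambda\rangle|>1/k\big)>1/k.$$

Otherwise infinitely many coefficients of $\hat m_n$ would exceed $1/k$ in absolute value with positive probability. So for $\lambda$ outside one countable set, the $\lambda$th coefficient of every $\hat m_n$ vanishes almost surely, under $P_0$ and hence under each $P_m$. Any mean at which $\hat m_n$ is consistent lies in the separable subspace indexed by that countable set.

## 6. Conclusion.

For a bounded or finite-dimensional class of means in $\mathscr H$, we have shown that priors satisfying one logarithmic Sobolev inequality account for the difficulty of estimation and testing, up to logarithmic factors. The result requires no convexity of the class and no regularity of the functional beyond a totally bounded range. Nothing is assumed about the time set or the known covariance.

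The characterization is variational, and evaluating $v_n$ for a particular functional may still take work. The pretest depends on the prior, and the frequentist rules come from the minimax theorem, so we make no claim about computation. We also do not know whether the factor $J^2$ in Theorem 4.1 can be replaced by a constant. If it can, Theorem 5.2 would be sharp up to universal constants in both risk and sample size.
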